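# The no-synchrony condition for the small-time local null-controllability of Navier–Stokes systems with constant couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ incompressible Navier–Stokes systems with no-slip conditions in a smooth bounded domain of dimension two or three. They are coupled by a constant coercive viscosity matrix and a constant zero-order matrix. They are driven, through a constant control matrix, by $m$ forces supported in a common open set. We prove that such a system is small-time locally null-controllable, with small controls, if and only if no pattern of synchrony (some fluids equal, or some at rest) is preserved by all the controls. This algebraic condition does not depend on the domain. It is strictly weaker than the Kalman rank condition for the linearized system, which may have an uncontrollable part of infinite dimension. When it holds, data of size $e^{-C/T}$ in $H^1$ are driven to rest in time $T\le1$ by bounded controls with one vanishing component. The proof has two main ingredients. A residue argument shows that interactions of plane waves generate every missing direction, and an averaging over the orthogonal group cancels the unwanted interactions to any order.

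## 1. Introduction

The control of several parabolic equations by fewer forces is well understood when the equations are linear and coupled through constant diffusion and zero-order matrices. For heat equations, null-controllability is equivalent to a Kalman rank condition at each eigenvalue of the Laplacian, see [ABDG09], [LZ19] and, for measurable space-time sets, [CL26]. For Stokes systems, after the case of two equations [Gue07] and that of cascades [TTW23], the analogous characterization was obtained in [TTW24] for diagonal viscosity matrices. Le Balc'h and de Teresa [LdT25] proved it for all coercive viscosity matrices, with the optimal cost.

Much less is known for the corresponding Navier–Stokes systems. For a single fluid, one can remove one or two components of the control [CG13], [CL14], and global results have recently appeared [GNS26]. For several fluids, the local results we know of, such as those of [TTW23], require the linearized system to be controllable. When the linearization of a parabolic system is not controllable, the nonlinearity may restore controllability, as in the cubic cascades of [CGR10], [CG17]. It may also create a drift that prevents it [BM20]. The goal of this paper is to decide between these alternatives for the nonlinear version of the systems of [LdT25], for any number of fluids, when the controls share an open support.

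Let $\Omega\subset\mathbb R^N$, $N=2,3$, be a smooth bounded connected open set, and let $\omega\subset\Omega$ be open and nonempty. For $1\le i\le n$ we consider
$$
\begin{cases}
\partial_ty^{(i)}-\sum_{j=1}^n d_{i,j}\Delta y^{(j)}+\sum_{j=1}^n q_{i,j}y^{(j)}+(y^{(i)}\cdot\nabla)y^{(i)}+\nabla\pi^{(i)}=\sum_{j=1}^m r_{i,j}v^{(j)}1_\omega&\text{in }(0,T)\times\Omega,\\
\nabla\cdot y^{(i)}=0&\text{in }(0,T)\times\Omega,\\
y^{(i)}=0&\text{on }(0,T)\times\partial\Omega,\\
y^{(i)}(0,\cdot)=y_0^{(i)}&\text{in }\Omega.
\end{cases}\tag{1.1}
$$
The matrices $D=(d_{i,j})$, $Q=(q_{i,j})\in\mathbb R^{n\times n}$ and $R=(r_{i,j})\in\mathbb R^{n\times m}$ are constant. We assume throughout that, for some $c_0>0$,
$$\langle DX,X\rangle\ge c_0|X|^2\qquad\forall X\in\mathbb R^n.\tag{1.2}$$

We first write (1.1) in abstract form. Let $\mathcal H$ be the space of divergence-free fields of $L^2(\Omega)^N$ tangent to the boundary, $\mathbb P$ the Leray projector, and $\mathcal V=\mathcal H\cap H^1_0(\Omega)^N$. The Stokes operator $\mathbb A=-\mathbb P\Delta$ has an orthonormal basis of eigenfunctions $(\phi_j)_{j\ge1}$, with eigenvalues $\gamma_j>0$. We set
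$$\mathbb L=D\mathbb A+Q,\qquad \mathcal B(y,w)=\big((y^{(i)}\cdot\nabla)w^{(i)}\big)_{1\le i\le n}.$$
Then (1.1) reads
$$y'+\mathbb Ly+\mathbb P\mathcal B(y,y)=R\,\mathbb P(1_\omega v),\qquad y(0)=y_0.\tag{1.3}$$
Solutions are taken in
$$X_T=L^2(0,T;\mathcal D(\mathbb A)^n)\cap H^1(0,T;\mathcal H^n)\cap C([0,T];\mathcal V^n),$$
endowed with the sum of the three norms.

**Definition 1.1.** System (1.3) is *small-time locally null-controllable* if for all $T,\eta>0$ there is $\varepsilon>0$ with the following property. For every $y_0$ with $\|y_0\|_{\mathcal V^n}\le\varepsilon$, there is a control with $\|v\|_{L^2((0,T)\times\omega)}\le\eta$ for which (1.3) has a solution $y\in X_T$ with $y(T)=0$.

By [LdT25], the system linearized at $0$ is null-controllable if and only if
$$\operatorname{rank}K(\gamma_j)=n\quad\forall j\ge1,\qquad K(\gamma)=\big[R\,|\,(\gamma D+Q)R\,|\cdots|\,(\gamma D+Q)^{n-1}R\big].\tag{1.4}$$

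We now introduce the condition that replaces (1.4). A *synchrony subspace* of $\mathbb R^n$ is a subspace defined by a family of equations of the form $X_i=X_j$ or $X_i=0$. The *no-synchrony condition* is:
$$\text{the only synchrony subspace $W$ with }\operatorname{Ran}R\subset W,\ DW\subset W,\ QW\subset W\text{ is }\mathbb R^n.\tag{1.5}$$
Such subspaces are classical in the dynamics of networks [SGP03], and they are known obstructions to the controllability of linear networks [RJME09].

Our main result is the following.

**Theorem 1.2.** *Assume (1.2). System (1.3) is small-time locally null-controllable if and only if (1.5) holds.*

*Moreover, if (1.5) holds, there exist $C,\vartheta>0$, depending only on $\Omega,\omega,D,Q,R$, with the following property. For every $T\in(0,1]$ and every $y_0\in\mathcal V^n$ with $\|y_0\|_{\mathcal V^n}\le e^{-C/T}$, there is a control satisfying*
$$v^{(1)}_N=\dots=v^{(m)}_N=0,\qquad\|v\|_{L^\infty((0,T)\times\omega)}\le C\|y_0\|_{\mathcal V^n}^{\vartheta},\tag{1.6}$$
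*for which (1.3) has a solution $y\in X_T$ with $y(T)=0$.*

Theorem 1.2 compares with the earlier results as follows.

1. Condition (1.5) involves neither $\Omega$ nor its spectrum. It holds as soon as $K(\gamma)$ has rank $n$ for one number $\gamma$. It can also hold when every $K(\gamma)$ has rank one and $n$ is arbitrary. For instance, $n$ uncoupled fluids of the same viscosity, driven by $v,2v,\dots,nv$, can be brought to rest simultaneously from small data.
2. There is no bound, uniform in $n$, on the order of the nonlinear effects that are needed (see Case 1 in Section 2). Nevertheless, the terms of even order never create an obstruction.
3. The controls have $N-1$ components. When $N=2$ and $m=1$, one scalar function controls all the fluids. The radius $e^{-C/T}$ has the form of the inverse of the optimal linear cost of [LdT25]. The exponent $\vartheta$ cannot exceed $1/2$ when (1.4) fails (Remark 2.3).
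4. On the other hand, the result is local, and the controls act in the same open set. The linear result of [LdT25] allows different measurable supports. We do not know whether (1.5) remains sufficient in that setting.

Necessity follows from a short perturbation argument. For sufficiency, we start from a fictitious force acting on all the equations, as in [CL14], and we produce it as the mean effect of small oscillating flows. The use of the convective term to enlarge the set of forces goes back to [AS05], and is also the basis of convex integration [DS13]. Selecting one interaction by means of independent frequencies is familiar in finite-dimensional control [Liu97].

Two difficulties then arise. The first is to show that interactions of arbitrary order span all directions. We do this by taking residues, inspired by the factorization of tree amplitudes at their poles [BCFW05]. The second is that the unwanted interactions are much larger than the useful one. We remove them by symmetry, in the spirit of [Sus87], using the fact that a vector field invariant under $O(N)$ is a gradient. This gives approximate return trajectories, in the sense of Coron's return method [Cor07]. An iteration of Lebeau–Robbiano type [LR95] then leads to the exact result.

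The paper is organized as follows. In Section 2 we prove the necessity of (1.5) and give examples. In Section 3 we prove its sufficiency, together with (1.6).

## 2. Necessity of the no-synchrony condition

We denote by $X\circ X'=(X_iX_i')_i$ the componentwise product. For two subspaces, $W\circ W'$ is the span of the products.

**Lemma 2.1.** *A subspace $W$ of $\mathbb R^n$ or $\mathbb C^n$ satisfies $W\circ W\subset W$ if and only if it is defined by equations $X_i=X_j$ and $X_i=0$. In that case $W\circ W=W$.*

*Proof.* A subspace defined by such equations is spanned by the indicator vectors of disjoint sets, so $W\circ W=W$. Conversely, let $W\circ W\subset W$. Choose $X\in W$ which satisfies only those equations $X_i=X_j$, $X_i=0$ that hold on all of $W$. The polynomials in $X$ without constant term belong to $W$. By Lagrange interpolation, they give every vector that satisfies these equations. ∎

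The necessity part of Theorem 1.2 follows from the next result. Its proof uses the standard estimates recalled in Lemma 3.1.

**Proposition 2.2.** *Assume that (1.5) fails, and let $T>0$. There exist $\eta>0$ and arbitrarily small data $y_0\in\mathcal V^n$ that no control with $\|v\|_{L^2}\le\eta$ drives to zero at time $T$.*

*Proof.* Let $W\ne\mathbb R^n$ be as in (1.5), let $\Pi$ be the orthogonal projection onto $W^\perp$, and set $z=\Pi y$. We have $\Pi R=0$, $\Pi D=\Pi D\Pi$ and $\Pi Q=\Pi Q\Pi$. The fields $y^{(i)}-z^{(i)}$ satisfy the equations that define $W$, so $\Pi\mathcal B(y-z,y-z)=0$. Hence
$$z'+\Pi\mathbb Lz=-\Pi\,\mathbb P\big(\mathcal B(z,y)+\mathcal B(y-z,z)\big),\tag{2.1}$$
and $\Pi D$ satisfies (1.2) on $W^\perp$.

Take $y_0=\varepsilon X\otimes\phi_1$ with $0\ne X\in W^\perp$, and $\|v\|_{L^2}\le\eta$. For $\varepsilon,\eta$ small, Lemma 3.1 gives $\|y\|_{X_T}\le C(\varepsilon+\eta)$. The right-hand side of (2.1) is then bounded in $L^2$ by $C(\varepsilon+\eta)\|z\|_{X_T}$. It follows that $\|z\|_{X_T}\le C\varepsilon$, and that
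$$\big\|z(T)-\varepsilon\big(e^{-T\Pi(\gamma_1D+Q)}X\big)\otimes\phi_1\big\|_{\mathcal V^n}\le C(\varepsilon+\eta)\varepsilon .$$
Thus $z(T)\neq0$ whenever $\varepsilon>0$ and $\eta$ are small enough. ∎

**Remark 2.3.** If (1.4) fails at $\gamma_j$, there is a nonzero solution $\varphi=X(t)\otimes\phi_j$ of $-\varphi'+\mathbb L^*\varphi=0$ with $R^*\varphi=0$. Testing (1.3) against $\varphi$ shows that a small solution with $y(T)=0$ satisfies
$$|\langle y_0,\varphi(0)\rangle|\le C\big(\|y_0\|_{\mathcal V^n}^2+\|v\|_{L^2}^2\big).$$
Hence $\vartheta\le1/2$ in (1.6).

We end this section with some examples.

**Examples.**

**Case 1: simultaneous controllability.** Let $D=\operatorname{diag}(d_i)$, $Q=0$, $m=1$ and $R=(r_i)$. Condition (1.4) requires the $r_i$ to be nonzero and the $d_i$ to be distinct. Condition (1.5) holds if and only if the $r_i$ are nonzero and the *pairs* $(d_i,r_i)$ are distinct. Indeed, under this condition no equation $X_i=0$ or $X_i=X_j$, $i\neq j$, is satisfied by both $R$ and $DR$. If it fails, one such equation defines an invariant hyperplane containing $R$.

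When all the $d_i$ are equal and $y_0=0$, the term of degree $k$ in the expansion of $y$ in powers of $v$ has the direction $(r_1^k,\dots,r_n^k)$. One must therefore go at least to order $n$ to see all directions.

**Case 2: finitely many lost modes.** A subspace $W$ as in (1.5) contains the range of every $K(\gamma)$. So (1.5) holds if one $K(\gamma)$ has rank $n$. For $D=\operatorname{diag}(1,2)$, $Q=\operatorname{diag}(\gamma_1,0)$ and $R=(1,1)^T$, we have $\det K(\gamma)=\gamma-\gamma_1$. The Stokes system is not null-controllable, but the Navier–Stokes system is small-time locally null-controllable.

**Case 3: networks.** Let $D=I_n$, let $Q$ be the Laplacian of a connected graph, and let the control act on the first vertex only. A subspace $W$ as in (1.5) corresponds to a partition of the vertices with two properties. The set $\{1\}$ is a block. For any two distinct blocks, all the vertices of the first have the same number of neighbours in the second. Thus (1.5) holds if and only if the only such partition is the partition into singletons.

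## 3. Sufficiency of the no-synchrony condition and size of the controls

In this section we assume (1.5), except in Section 3.1, where it is not used.

### 3.1. Well-posedness and a spectral inequality

Let $\Pi_\Lambda$ be the orthogonal projection onto the modes $\gamma_j\le\Lambda$.

**Lemma 3.1.** *The following statements hold, with constants that are uniform for $T$ in a bounded interval.*

*(i) $\|\mathcal B(y,w)\|_{L^2((0,T)\times\Omega)}\le C\|y\|_{X_T}\|w\|_{X_T}$.*

*(ii) The solution of $z'+\mathbb Lz=\mathbb PF$, $z(0)=z_0$, satisfies*
$$\|z\|_{X_T}\le C\big(\|z_0\|_{\mathcal V^n}+\|F\|_{L^2}\big).\tag{3.1}$$
*If $F=0$ and $\Pi_\Lambda z_0=0$, then $\|z(t)\|_{\mathcal V^n}\le Ce^{-c_0\Lambda t}\|z_0\|_{\mathcal V^n}$.*

*(iii) If $\|\tilde y\|_{X_T}$, $\|z_0\|_{\mathcal V^n}$ and $\|F\|_{L^2}$ are small enough, then*
$$z'+\mathbb Lz+\mathbb P\big(\mathcal B(\tilde y,z)+\mathcal B(z,\tilde y+z)\big)=\mathbb PF,\qquad z(0)=z_0,$$
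*has a unique solution in $X_T$, and it satisfies (3.1).*

*Proof.* The Sobolev embeddings give $\|\mathcal B(y,w)\|_{L^2}+\|\mathcal B(w,y)\|_{L^2}\le C\|y\|_{H^2}\|w\|_{H^1}$, which implies (i). For (ii), expand in eigenfunctions, take the scalar product with $\mathbb Az$ and use (1.2). In (iii), existence follows from (i), (ii) and the contraction principle. Uniqueness follows from the same energy estimate and Gronwall's lemma. ∎

The forces that we shall produce are derivatives of compactly supported fields. We therefore need a version of the spectral inequality of [CSL16] in which only derivatives are observed.

**Proposition 3.2.** *Let $\omega_0\subset\Omega$ be open and nonempty, and let $\kappa\ge1$ be an integer. There is $C>0$ such that, for all large $\Lambda$ and all $u=\sum_{\gamma_j\le\Lambda}a_j\phi_j$,*
$$\|u\|_{L^2(\Omega)}\le Ce^{C\sqrt\Lambda}\|\Delta^\kappa u\|_{L^2(\omega_0)}.$$

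*Proof.* Set $U(s)=\sum a_j\gamma_j^{-1/2}\sinh(s\sqrt{\gamma_j})\phi_j$ and $Z=(\Delta U_1,\dots,\Delta U_{N-1})$. We use the interpolation inequality of Chaves-Silva, Ferreira-Silva and Souza [CFS25, Theorem 1.6], with its free parameter fixed small enough. It gives $C>0$ and $\rho\in(0,1)$ such that, for all large $\Lambda$ and all such $u$,
$$\|Z\|_{H^1((\frac14,\frac34)\times\Omega)}\le Ce^{-3\sqrt\Lambda}\|Z\|_{H^1((0,1)\times\Omega)}+Ce^{C\sqrt\Lambda}\|Z\|^{1-\rho}_{H^1((0,1)\times\Omega)}\|\partial_sZ(0)\|^\rho_{L^2(\omega_0)}.$$
Elliptic regularity gives $\|Z\|_{H^1((0,1)\times\Omega)}\le Ce^{2\sqrt\Lambda}\|u\|_{L^2}$. For $k<N$ we have $\|U_k(s)\|_{H^1}\le C\|Z(s)\|_{L^2}$. Since $\partial_NU_N=-\sum_{k<N}\partial_kU_k$, Poincaré's inequality in the direction $x_N$ gives
$$s\|u\|_{L^2}\le\|U(s)\|_{L^2}\le C\|Z(s)\|_{L^2}.$$
For large $\Lambda$ the first term on the right of the interpolation inequality is absorbed, and the case $\kappa=1$ follows.

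The pressures associated with the $\phi_j$ are harmonic, so $\Delta^\kappa u=\Delta(-\mathbb A)^{\kappa-1}u$. The general case follows by applying the case $\kappa=1$ to $\mathbb A^{\kappa-1}u$. ∎

### 3.2. Interactions of plane waves

For $p=(s,\xi)\in\mathbb C\times\mathbb C^N$ we write $\xi^2=\xi\cdot\xi$, the dot product being bilinear, and we set
$$e_p(t,x)=e^{st+\xi\cdot x},\quad L(p)=s+Q-\xi^2D,\quad d(p)=\xi^2\det L(p),\quad \mathbb P_\xi=I_N-\frac{\xi\,\xi^T}{\xi^2}.$$
On $\mathbb C^n\otimes\mathbb C^N$, the matrix $L(p)$ acts on the first factor and $\mathbb P_\xi$ on the second.

Take frequencies $p_1,\dots,p_k$ and vectors $V_1,\dots,V_k\in\mathbb C^m\otimes\mathbb C^N$. For $I\subset[k]=\{1,\dots,k\}$, set $p_I=(s_I,\xi_I)=\sum_{j\in I}p_j$. For nonempty $I$, define by induction
$$S_{\{j\}}=RV_j,\qquad S_I^{(i)}=-\sum_{\emptyset\ne J\subsetneq I}\big(Y_J^{(i)}\cdot\xi_{I\setminus J}\big)Y^{(i)}_{I\setminus J}\quad(|I|\ge2),\qquad Y_I=L(p_I)^{-1}\mathbb P_{\xi_I}S_I.\tag{3.2}$$
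Thus $Y_Ie_{p_I}$ is the coefficient of $\prod_{j\in I}\epsilon_j$ in the formal solution, in the whole space, for the control $\sum_j\epsilon_jV_je_{p_j}$. The frequencies are called *admissible* if $d(p_I)\ne0$ for $\emptyset\neq I\subsetneq[k]$. The force $S_{[k]}$ is then well defined.

**Proposition 3.3.** *Let $p=(s,\xi)$ with $\xi^2\ne0$. The vectors $\mathbb P_\xi S_{[k]}$, for all $k\ge2$, all $V_j$ and all admissible frequencies with $p_{[k]}=p$, span $\mathbb C^n\otimes\operatorname{Ran}\mathbb P_\xi$.*

*Proof.* **Step 1: reduction to a plane.** The space $\operatorname{Ran}\mathbb P_\xi$ has a basis of vectors of square $1$. Each of them spans with $\xi$ a plane isometric to $\mathbb C^2$. By taking all wave vectors and polarizations in this plane, we may assume that $N=2$.

Write $(a,b)^\perp=(-b,a)$, and choose $V_j=u_j\otimes\xi_j^\perp$ with $u_j\in\mathbb C^m$. Then $\mathbb P_{\xi_I}S_I=\sigma_I\otimes\xi_I^\perp$ and $Y_I=y_I\otimes\xi_I^\perp$, where
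$$\sigma_{\{j\}}=Ru_j,\qquad \sigma_I=\sum_{\{J,J'\}}c(\xi_J,\xi_{J'})\,y_J\circ y_{J'},\qquad y_I=L(p_I)^{-1}\sigma_I.\tag{3.3}$$
The sum runs over the unordered partitions of $I$ into two nonempty sets, and
$$c(\xi',\xi'')=\det(\xi',\xi'')\,\frac{\xi'^2-\xi''^2}{(\xi'+\xi'')^2}.$$
The vectors $\sigma_I$ and $y_I$ do not change when all the $\xi_j$ undergo the same rotation of $SO(2,\mathbb C)$. Two vectors with the same nonzero square are related by a unique such rotation, which depends holomorphically on them.

Set
$$\Theta(\gamma,\gamma',\gamma'')=\gamma\gamma'\gamma''(\gamma'-\gamma'')\big[(\gamma-\gamma'-\gamma'')^2-4\gamma'\gamma''\big].$$
Near a point where $\Theta\ne0$, we can solve
$$\xi'^2=-\gamma',\qquad\xi''^2=-\gamma'',\qquad(\xi'+\xi'')^2=-\gamma\tag{3.4}$$
holomorphically, by taking $\xi'$ on the first axis. The bracket in $\Theta$ equals $-4\det(\xi',\xi'')^2$, so $c(\xi',\xi'')\ne0$ there.

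**Step 2: residues.** Let $s\in\mathbb C$ and $\gamma_0\ne0$. An *$(s,\gamma_0)$-germ* is a function of the form
$$\sigma(\gamma)=h(\gamma)\,\sigma_{[k]}(p_1(\gamma),\dots,p_k(\gamma)),\qquad k\ge1,$$
defined near $\gamma_0$. Here $h$ is scalar and holomorphic, and the $u_j$ are fixed. The $p_j(\gamma)$ are holomorphic and admissible, with $s_{[k]}=s$ and $\xi_{[k]}^2=-\gamma$. Let $\Sigma(s,\gamma_0)$ be the span of the values $\sigma(\gamma_0)$ of the germs with $k\ge2$. By rotation invariance, it is enough to prove that $\Sigma(s,\gamma_0)=\mathbb C^n$.

Set $M(s)=-D^{-1}(s+Q)$, so that $(s+Q+\gamma D)^{-1}=(\gamma-M(s))^{-1}D^{-1}$. Let $U(s)$ be the span of the vectors
$$\operatorname{Res}_{\gamma=\gamma_0}(\gamma-M(s))^{-1}D^{-1}\sigma(\gamma),$$
over all nonzero eigenvalues $\gamma_0$ of $M(s)$ and all $(s,\gamma_0)$-germs $\sigma$. Then
$$M(s)U(s)\subset U(s),\qquad\text{and}\qquad D^{-1}\operatorname{Ran}R\subset U(s)\ \text{ if }\det(s+Q)\ne0.\tag{3.5}$$
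For the first inclusion, replace $h$ by $\gamma h$. For the second, take $k=1$ and use that the residues of $(\gamma-M(s))^{-1}$ add up to the identity.

**Step 3: factorization.** Let $s=s'+s''$. Assume that $\Theta(\gamma_0,\gamma_0',\gamma_0'')\ne0$ for all eigenvalues $\gamma_0'$ of $M(s')$ and $\gamma_0''$ of $M(s'')$. We claim that, for all $u'\in U(s')$ and $u''\in U(s'')$,
$$u'\circ u''\in\Sigma(s,\gamma_0),\qquad \operatorname{Res}_{\gamma=\gamma_0}(\gamma-M(s))^{-1}D^{-1}(u'\circ u'')\in U(s).\tag{3.6}$$

By bilinearity, we may assume that $u'$ is the residue associated with an $(s',\gamma_0')$-germ $h'\sigma_{I'}$, and $u''$ the residue associated with an $(s'',\gamma_0'')$-germ $h''\sigma_{I''}$, where $[k]=I'\sqcup I''$. For $(\gamma,\gamma',\gamma'')$ near $(\gamma_0,\gamma_0',\gamma_0'')$, rotate the two families $(p_j(\gamma'))_{j\in I'}$ and $(p_j(\gamma''))_{j\in I''}$ so that $\xi_{I'}=\xi'$ and $\xi_{I''}=\xi''$, with $\xi',\xi''$ as in (3.4).

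We may also assume that, at the base point, $d(p_J)\ne0$ for every $J\notin\{\emptyset,I',I'',[k]\}$. Indeed, such a set $J$ meets $I'$ or $I''$ in a nonempty proper subset. Before rotating, add to the $p_j$ small constant vectors whose sums over $I'$ and over $I''$ vanish. Then $p_J$ ranges over an open set, so the condition holds for a dense set of perturbations. The residues $u',u''$ are integrals over fixed circles and depend continuously on the perturbation. Since (3.6) is a closed condition, the reduction is justified.

On a small polydisc, $y_J$ can now be singular at $\gamma'=\gamma_0'$ only if $J\supset I'$, and at $\gamma''=\gamma_0''$ only if $J\supset I''$. Consider a partition $\{J,J'\}\ne\{I',I''\}$ of $[k]$. One of the sets $I',I''$ is contained in neither $J$ nor $J'$. The corresponding term of (3.3) is therefore holomorphic across $\gamma'=\gamma'_0$ or across $\gamma''=\gamma''_0$. In the remaining term, $y_{I'}$ depends only on $\gamma'$ and $y_{I''}$ only on $\gamma''$, by rotation invariance. Integrating over small circles around $\gamma_0'$ and $\gamma_0''$, we obtain, for all $\gamma$ near $\gamma_0$,
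$$u'\circ u''=\frac1{(2\pi i)^2}\oint\oint\frac{h'(\gamma')h''(\gamma'')}{c(\xi',\xi'')}\,\sigma_{[k]}\,d\gamma'\,d\gamma''.$$
For fixed $\gamma',\gamma''$ on the circles, the integrand is an $(s,\gamma_0)$-germ with $k\ge2$. Evaluating at $\gamma_0$ gives the first part of (3.6). Multiplying by $(\gamma-M(s))^{-1}D^{-1}$ and taking the residue gives the second.

Now take the product of $\Theta$ over all triples of eigenvalues of $M(s'+s'')$, $M(s')$, $M(s'')$, counted with multiplicity. This is a polynomial $Z(s',s'')$. Its leading homogeneous part is the product of the polynomials $\Theta(\mu(s'+s''),\mu's',\mu''s'')$, where $\mu,\mu',\mu''$ are eigenvalues of $D^{-1}$.

None of these polynomials is zero. Only the bracket needs checking. If it vanishes on both axes $s'=0$ and $s''=0$, then $\mu=\mu'=\mu''$, and it equals $-4\mu^2s's''$. Hence $Z\not\equiv0$. Summing the second part of (3.6) over the eigenvalues $\gamma_0$ of $M(s'+s'')$, we get
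$$U(s')\circ U(s'')\subset D\,U(s'+s'')\qquad\text{whenever }Z(s',s'')\ne0.\tag{3.7}$$

**Step 4: use of the no-synchrony condition.** Let $\mathcal U$ be the $\mathbb C(s)$-vector space of the rational maps $u:\mathbb C\to\mathbb C^n$ such that $u(s)\in U(s)$ for all but finitely many $s$. For $s\in\mathbb C\cup\{\infty\}$, let $\mathcal U_s$ be the space of the values at $s$ of the elements of $\mathcal U$ that are regular at $s$.

The rational functions regular at $s$ form a principal ideal domain. Among the rational maps regular at $s$, those in $\mathcal U$ form a submodule with torsion-free quotient, hence a direct summand. Therefore $\mathcal U_s$ has constant dimension $\dim_{\mathbb C(s)}\mathcal U$ and depends continuously on $s\in\mathbb C\cup\{\infty\}$.

Let $u',u''\in\mathcal U$. By (3.7), for all but finitely many $s''$, the map $s\mapsto D^{-1}(u'(s-s'')\circ u''(s''))$ belongs to $\mathcal U$. By continuity,
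$$\mathcal U_{s'}\circ\mathcal U_{s''}\subset D\,\mathcal U_{s'+s''}\qquad\forall s',s''\in\mathbb C.\tag{3.8}$$

Set $W=\mathcal U_\infty$. By (3.5), $\mathcal U$ is stable under $s^{-1}M(s)$, which tends to $-D^{-1}$ at infinity. Hence $DW=W$. Letting $s'=s''\to\infty$ in (3.8), we get $W\circ W\subset W$. By Lemma 2.1, $W$ is the complexification of a synchrony subspace, and $W\circ W=W$.

Next, let $s'\to\infty$ in (3.8) with $s'+s''=s$ fixed. We get $W=W\circ W\subset D\,\mathcal U_s$. The dimensions are equal, so $\mathcal U_s=D^{-1}W=W$ for every $s$. Now (3.5) gives $QW\subset W$ and $\operatorname{Ran}R\subset W$. By (1.5), $W=\mathbb C^n$. Thus $U(s)=\mathbb C^n$ for all but finitely many $s$.

**Step 5: conclusion.** Fix any $s$ and any $\gamma_0\ne0$. Take $|s'|$ large and $s''=s-s'$. Eigenvalues $\gamma_0'$ of $M(s')$ and $\gamma_0''$ of $M(s'')$ satisfy $\gamma_0'\sim-\mu's'$ and $\gamma_0''\sim\mu''s'$, where $\mu',\mu''$ are eigenvalues of $D^{-1}$. These have positive real parts by (1.2), so $|\gamma_0'-\gamma_0''|\ge c|s'|$. The bracket in $\Theta(\gamma_0,\gamma_0',\gamma_0'')$ equals $(\gamma_0'-\gamma_0'')^2+O(|s'|)$. So $\Theta\neq0$, and Step 3 gives
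$$\Sigma(s,\gamma_0)\supset U(s')\circ U(s'')=\mathbb C^n.\qquad∎$$

We now turn Proposition 3.3 into an identity between differential operators. We write $F\equiv F'$ if each $F^{(i)}-F'^{(i)}$ is the spatial gradient of a smooth function, and we set $\partial=(\partial_t,\nabla)$.

Fix $k\ge2$ and $V_1,\dots,V_k$. We take $P=(p_1,\dots,p_{k-1})$ and $p=p_{[k]}$ as independent variables, and we set
$$\mathfrak d(P,p)=\prod_{\emptyset\ne I\subsetneq[k]}d(p_I),\qquad \mathcal S(P,p)=\mathfrak d\,S_{[k]}.$$
When (3.2) is fully expanded, each $d(p_I)$ occurs at most once in each denominator. Hence $\mathcal S$ is a polynomial in $(P,p)$. So are $\mathfrak d\,Y_I$ and $\mathfrak d\,S_I/\xi_I^2$ for $\emptyset\neq I\subsetneq[k]$.

We shall also need finite sets that reproduce averages over $O(N)$. Consider a compact path-connected space with a probability measure of full support, and finitely many continuous functions on it. By the theorem of Seymour and Zaslavsky [SZ84], there is a finite subset on which the arithmetic mean of each function equals its integral. We apply this to $SO(N)$, translate the set so that it contains the identity, and add its image under a reflection.

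For each $K\ge1$, we thus fix a finite set $\mathcal E_K\subset O(N)$ containing the identity, on which the mean of every polynomial of degree at most $K$ in the matrix entries equals its Haar average. Let $G$ be the countable group generated by all the $\mathcal E_K$.

A *pattern* consists of an integer $k\ge2$, vectors $V_1,\dots,V_k$, and real frequencies $\hat P=(\hat s_j,\hat\xi_j)_{1\le j<k}$ such that
$$(g\hat\xi_l)_N\ne0\quad\forall g\in G,\ \forall l\in\mathbb Z^{k-1}\setminus\{0\},\qquad\text{where }\hat\xi_l=\sum_jl_j\hat\xi_j.\tag{3.9}$$
Condition (3.9) excludes countably many hyperplanes, so it holds for a dense set of $\hat P$.

**Proposition 3.4.** *There exist an integer $\kappa\ge1$, finitely many patterns indexed by $\nu$, and constant-coefficient differential operators $C_{\nu,\lambda}$ with scalar values, such that for all $\lambda\ge1$ and all smooth $f:\mathbb R^{1+N}\to\mathbb C^n\otimes\mathbb C^N$,*
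$$\Delta^\kappa f\equiv\sum_\nu\mathcal S_\nu(i\lambda\hat P_\nu,\partial)\,C_{\nu,\lambda}f.\tag{3.10}$$
*The orders and the coefficients of the $C_{\nu,\lambda}$ are bounded independently of $\lambda$.*

*Proof.* Write $\mathcal S=\sum_\alpha P^\alpha\mathcal S^\alpha(p)$. Let $\mathcal M\subset\mathbb C[p]^{nN}$ be the module generated by all the $\mathcal S^\alpha$, for all $k$ and $V_j$, and by the vectors $X\otimes\xi$ with $X\in\mathbb C^n$. By Proposition 3.3, the values of $\mathcal M$ span $\mathbb C^{nN}$ at every $p$ with $\xi^2\ne0$.

So the common zeros of the determinants of $nN$ elements of $\mathcal M$ lie in $\{\xi^2=0\}$. By the Nullstellensatz and Cramer's rule, $(\xi^2)^\kappa\mathbb C[p]^{nN}\subset\mathcal M$ for some $\kappa\ge1$. This inclusion involves only finitely many of the $\mathcal S^\alpha$.

Finally, the evaluations at the points of a dense set span the dual of any finite-dimensional space of polynomials. Hence $(i\lambda)^{|\alpha|}\mathcal S^\alpha(p)$ is a finite linear combination of values $\mathcal S(i\lambda\hat P,p)$, where the points $\hat P$ satisfy (3.9). Neither the points nor the coefficients depend on $\lambda$ or $p$. Replacing $p$ by $\partial$ gives (3.10). ∎

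### 3.3. Approximate return trajectories

The patterns of Proposition 3.4 are now fixed. Let $k_*$ be the largest of their integers $k$. Let $b-1$ be the largest total degree of the associated polynomials $\mathfrak d$, $\mathfrak dY_I$ and $\mathcal S$. For a large parameter $\lambda$, we set
$$\ell_0=\lambda^{-9/10},\qquad r=\lambda^{-4/5},\qquad\delta=\lambda^{-b-7},\qquad\beta=\lambda^{-b}\delta^{2k_*}.\tag{3.11}$$

All functions below depend on $\lambda$ and on a time $\tau\in[\lambda^{-1},1]$. The statements hold for $\lambda$ large, and the constants depend on neither $\lambda$ nor $\tau$. We use two notions of size:

- $u=\mathcal O(a)$ means that $|\partial_{t,x}^\alpha u|\le C_\alpha\,a\,\lambda^{|\alpha|}$ for every $\alpha$;
- $u$ is *slow of size $a$* if $|\partial_t^j\partial_x^\alpha u|\le C_{j,\alpha}\,a\,\lambda^j\ell_0^{-|\alpha|}$ for all $j,\alpha$.

The ball of $\mathbb R^N$ with centre $0$ and radius $\ell$ is denoted by $B_\ell$. We set
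$$\Phi(y)=\partial_ty-D\Delta y+Qy+\mathcal B(y,y),\qquad \Phi'(y)w=\partial_tw-D\Delta w+Qw+\mathcal B(y,w)+\mathcal B(w,y).$$

We shall use a compactly supported parametrix of the stationary Stokes system. Let $E$ be a fundamental solution of $\Delta^2$ in $\mathbb R^N$, multiplied by a cut-off supported in $B_1$ and equal to $1$ near $0$. Then $\nabla^2E\in L^1$, and $\Delta^2E*u=u-\psi*u$ for some $\psi\in C_c^\infty(B_1)$. Set
$$E_\ell=\ell^{4-N}E(\cdot/\ell),\qquad\psi_\ell=\ell^{-N}\psi(\cdot/\ell),\qquad\mathcal G_\ell F=D^{-1}(\nabla\operatorname{div}-\Delta)(E_\ell*F),$$
where convolutions are in $x$ only. The kernel of $\mathcal G_\ell$ is supported in $B_\ell$ and has $L^1$ norm at most $C\ell^2$. A direct computation gives
$$\operatorname{div}\mathcal G_\ell F=0,\qquad-D\Delta\mathcal G_\ell F\equiv F-\psi_\ell*F,\tag{3.12}$$
$$u=\psi_\ell*u+\mathcal G_\ell H\qquad\text{if }\operatorname{div}u=0\text{ and }-D\Delta u\equiv H.\tag{3.13}$$
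If the hypotheses of (3.13) hold in a ball, its conclusion holds in the concentric ball whose radius is smaller by $\ell$. We shall repeatedly use that $\lambda\ell^2\le\lambda^{-1/2}$ for $\ell\le\lambda^{-3/4}$.

The next lemma completes any small localized control into one whose trajectory is compactly supported, up to an error of arbitrarily high order. An isometry $\tilde g$ of $\mathbb R^N$ with linear part $g$ acts on vector fields by $(\tilde g\cdot u)(t,x)=g\,u(t,\tilde g^{-1}x)$. The operator $\Phi$ commutes with this action.

**Lemma 3.5.** *Let $K\ge1$ be an integer, and let $v_0=\mathcal O(\delta)$ be a real control, compactly supported in $(0,\tau)\times B_{4r}$. There exist real fields $\bar y,\bar v,\bar F$, compactly supported in $(0,\tau)\times B_{\lambda^{-3/4}}$, such that*
$$\operatorname{div}\bar y=0,\qquad\Phi(\bar y)\equiv R\bar v+\bar F,\qquad\bar y=\mathcal O(\delta),\qquad\bar F=\mathcal O(\lambda^{-K}).$$
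*Moreover, $\bar v-v_0$ is a sum of a bounded number of copies $\tilde g\cdot v_0$, which vanish for $x\in B_{4r}$. Their linear parts lie in a finite subset of $G$ independent of $\lambda$.*

*Proof.* Set $K'=100K$ and $r_j=4r\lambda^{j/K'}$, so that $r_{2K}\le\lambda^{-3/4}$. For $0\le j\le2K$, we construct $y_j,v_j,F_j$, compactly supported in $(0,\tau)\times B_{r_j}$, with
$$\operatorname{div}y_j=0,\qquad\Phi(y_j)\equiv Rv_j+F_j,\qquad y_j=\mathcal O(\delta),\qquad F_j=\mathcal O(a_j),\quad a_j=\delta\lambda^{-j/2}.$$
We start with the zero velocity, the control $v_0$, and $F_0=-Rv_0$.

Let $\mathcal E=\mathcal E_{K'}$. Fix $x_*\in\mathbb R^N$ such that $|gx_*-g'x_*|>2$ for distinct $g,g'\in\mathcal E$. At step $j$, associate with $g\in O(N)$ the isometry $\tilde g(x)=r_jx_*+g(x-r_jx_*)$. All the balls $\tilde gB_{r_j}$ lie in $B_{Cr_j}$, and those with $g\in\mathcal E$ are pairwise disjoint. Let $y^\sharp,v_{j+1},F^\sharp$ be the sums over $g\in\mathcal E$ of $\tilde g\cdot y_j$, $\tilde g\cdot v_j$, $\tilde g\cdot F_j$. Since the supports are disjoint,
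$$\Phi(y^\sharp)\equiv Rv_{j+1}+F^\sharp.$$

The Haar average $\int_{O(N)}\tilde g\cdot F_j\,dg$ is invariant under all rotations and reflections about $r_jx_*$. Each of its $n$ vector fields is therefore radial, hence a gradient. Consequently
$$F^\flat:=F^\sharp-|\mathcal E|\int_{O(N)}\tilde g\cdot F_j\,dg\equiv F^\sharp.$$
A spatial moment of order less than $K'$ of $\tilde g\cdot F_j$ is a polynomial of degree at most $K'$ in $g$. So all these moments of $F^\flat$ vanish, at every time.

Take $\ell=r_{j+1}/2$. Taylor's formula for $\psi_\ell$, applied to the convolutions with $F^\flat$ and with its derivatives, gives
$$\psi_\ell*F^\flat=\mathcal O\big((r_j/\ell)^{K'}a_j\big)=\mathcal O(\lambda^{-1}a_j).$$
Set $z=-\mathcal G_\ell F^\flat=\mathcal O(\ell^2a_j)$ and $y_{j+1}=y^\sharp+z$. By (3.12), $\Phi(y_{j+1})\equiv Rv_{j+1}+F_{j+1}$, where
$$F_{j+1}=\psi_\ell*F^\flat+(\partial_t+Q)z+\mathcal B(y^\sharp,z)+\mathcal B(z,y^\sharp+z)=\mathcal O(\lambda^{-1/2}a_j).$$
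The spatial supports lie in $B_{Cr_j+\ell}\subset B_{r_{j+1}}$, and the supports in time have not grown. The copies of $v_0$ added at this step vanish in $B_{r_j}\supset B_{4r}$. The lemma follows by taking $j=2K$. ∎

### 3.4. Producing a prescribed force

We now place $k-1$ waves of a pattern in a return trajectory. We then add a much smaller $k$-th wave that resonates with them.

**Proposition 3.6.** *Consider one of the patterns of Proposition 3.4. Let $\theta$ be a complex scalar function, slow of size $\beta$, compactly supported in $(\tau/4,3\tau/4)\times B_r$. There exist real fields $y,v,F$, compactly supported in $(0,\tau)\times B_{\lambda^{-3/4}}$, such that*
$$\Phi(y)\equiv Rv-\operatorname{Re}\big(\mathcal S(i\lambda\hat P,\partial)\theta\big)+F,\qquad\operatorname{div}y=0,\qquad v^{(1)}_N=\dots=v^{(m)}_N=0,$$
*with $y=\mathcal O(\delta)$, $v=\mathcal O(\delta)$ and $F=\mathcal O(\lambda^{-7}\beta)$. The constants depend on $\theta$ only through the constants in its slow bounds.*

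*Proof.* Set $p_j=i\lambda(\hat s_j,\hat\xi_j)$ for $j<k$, and $P=i\lambda\hat P$.

Let $\mathcal A$ be the class of sums
$$\sum_lA_l(t,x)\,e^{i\lambda\hat\xi_l\cdot x},$$
where $l$ runs over a finite subset of $\mathbb Z^{k-1}$ independent of $\lambda$, and $A_l$ is slow of size $\delta^{|l|}$, with $|l|=\sum_j|l_j|$. Oscillations in time are included in the $A_l$. Let $\mathcal I\subset\mathcal A$ be the subclass where, in addition, $A_l$ is slow of size $\delta^{|l|+1}$ for $l\in\{0,1\}^{k-1}$.

If $l\notin\{0,1\}^{k-1}$ and $l+l'\in\{0,1\}^{k-1}$, then $l_j$ and $l'_j$ have opposite signs for some $j$, so $|l|+|l'|\ge|l+l'|+2$. This proves the first of the following inclusions, and the others are immediate:
$$\mathcal A\,\mathcal I\subset\mathcal I,\qquad\partial\mathcal A\subset\lambda\mathcal A,\qquad\partial\mathcal I\subset\lambda\mathcal I,\qquad\mathcal G_{\ell_0}\mathcal I\subset\ell_0^2\,\mathcal I.\tag{3.14}$$

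**Step 1: the background.** Fix a real $\chi\in C_c^\infty((0,1)\times B_4)$ equal to $1$ on $(1/4,3/4)\times B_3$. Apply Lemma 3.5 to
$$v_0=2\delta\,\chi(t/\tau,x/r)\operatorname{Re}\sum_{j<k}V_je_{p_j},$$
with $K$ so large that $\bar F=\mathcal O(\lambda^{-7}\beta)$. In particular, $\bar F=\mathcal O(\delta^k)$.

For $\emptyset\ne I\subset[k-1]$, condition (3.9) gives $L(p_I)=c_I\lambda^2D+O(\lambda)$ with $c_I>0$. So the vectors $Y_I$ are well defined and bounded. Set
$$y^\circ=\sum_{\emptyset\ne I\subset[k-1]}\delta^{|I|}Y_Ie_{p_I}\in\mathcal A.$$
We claim that
$$\bar y-y^\circ\in\mathcal I+\mathcal O(\delta^k)\qquad\text{on }(\tau/4,3\tau/4)\times B_{2r}.\tag{3.15}$$

In $\Phi(y^\circ)$, by (3.2), the linear terms and the products indexed by disjoint sets add up to $\delta\sum_{j<k}RV_je_{p_j}$, modulo gradients. The products indexed by overlapping sets lie in $\lambda\mathcal I$. The conjugate waves in $v_0$ lie in $\mathcal I$. Hence, on $(\tau/4,3\tau/4)\times B_{3r}$, the divergence-free field $u=\bar y-y^\circ=\mathcal O(\delta)$ satisfies
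$$-D\Delta u\equiv-(\partial_t+Q)u-\mathcal B(y^\circ,u)-\mathcal B(u,y^\circ+u)+H_0,\qquad H_0\in\lambda\mathcal I+\mathcal O(\delta^k).$$

The function $\psi_{\ell_0}*u$ is slow of size $\delta$, so it belongs to $\mathcal I$. Suppose that $u\in\mathcal I+\mathcal O(a)$ on a concentric ball contained in $B_{3r}$, with $a\le\delta$. Then (3.13) and (3.14) give $u\in\mathcal I+\mathcal O(\lambda^{-1/2}a+\delta^k)$ on the ball whose radius is smaller by $\ell_0$. We start from $a=\delta$ and repeat this a bounded number of times. Since $\ell_0/r\to0$, this proves (3.15).

**Step 2: the resonant wave.** Set
$$\beta'=\lambda^{b-1}\delta^{1-k}\beta,\qquad\mathbf 1=(1,\dots,1)\in\mathbb Z^{k-1},\qquad\mathcal I'=\beta'e^{-i\lambda\hat\xi_{\mathbf 1}\cdot x}\,\mathcal I.$$
By (3.11),
$$\beta'\le\delta^k,\qquad\lambda\beta'\delta^k=\lambda^{-7}\beta.\tag{3.16}$$
The inclusions (3.14) also hold with $\mathcal I'$ in place of $\mathcal I$. Define
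$$v'=\delta^{1-k}\,V_k\,e_{-p_{[k-1]}}\,\mathfrak d(P,\partial)\theta,\qquad w_0=\sum_{I\subsetneq[k-1]}\delta^{|I|+1-k}\,e_{p_I-p_{[k-1]}}\,(\mathfrak dY_{I\cup\{k\}})(P,\partial)\theta,$$
where the sum includes $I=\emptyset$. Both fields belong to $\beta'e^{-i\lambda\hat\xi_{\mathbf 1}\cdot x}\mathcal A$ and are supported in the support of $\theta$. Moreover,
$$\operatorname{div}w_0=0,\qquad\Phi'(y^\circ)w_0\equiv Rv'-\mathcal S(P,\partial)\theta+H,\qquad H\in\mathcal I'.\tag{3.17}$$

Here $H$ collects the products indexed by overlapping sets. The other terms are constant-coefficient operators applied to $\theta$, multiplied by exponentials, so it suffices to compute their symbols. By (3.2), the linear term indexed by $I=\emptyset$ gives $Rv'$, modulo a gradient. For $\emptyset\ne I\subsetneq[k-1]$, the linear term cancels, modulo a gradient, the products indexed by the partitions of $I\cup\{k\}$. The pressures have polynomial symbols, because $\mathfrak dS_J/\xi_J^2$ is a polynomial for $\emptyset\neq J\subsetneq[k]$. Finally, the partitions of $[k]$ give $-\mathcal S(P,\partial)\theta$. This proves (3.17).

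We now remove $H$. We construct divergence-free fields $w_j=\mathcal O(\beta')$ such that
$$\Phi'(\bar y)w_j\equiv Rv'-\mathcal S(P,\partial)\theta+H_j'+\mathcal O(\lambda^{-7}\beta),\qquad H_j'\in\lambda^{1-j/2}\mathcal I',\tag{3.18}$$
all terms being compactly supported in $(\tau/4,3\tau/4)\times B_{r+j\ell_0}$. For $j=0$, this follows from (3.15), (3.16) and (3.17). In (3.17) the derivative in $\mathcal B$ costs a factor $\lambda$, which is compensated by the bound $Y_I=O(\lambda^{-2})$ for $I\subset[k-1]$.

Assume (3.18). The term of $H'_j$ with index $l=\mathbf 1$ has size $\lambda\beta'\delta^k$, so we move it into the remainder. By (3.9), every other term has a nonzero spatial frequency $\lambda\hat\xi_{l-\mathbf 1}$. In $\psi_{\ell_0}*H'_j$, each integration by parts then gains a factor $(\lambda\ell_0)^{-1}=\lambda^{-1/10}$. Hence $\psi_{\ell_0}*H'_j=\mathcal O(\lambda^{-7}\beta)$.

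Set $w_{j+1}=w_j-\mathcal G_{\ell_0}H'_j$. By (3.15), $\bar y\in\mathcal A+\mathcal O(\delta^k)$ on the support of $w_{j+1}$. So (3.12), (3.14) and (3.16) give (3.18) for $j+1$.

After a bounded number of steps, $H'_j=\mathcal O(\lambda^{-7}\beta)$. We then set $w=\operatorname{Re}w_j$ and $y=\bar y+w$. We have
$$\Phi(y)=\Phi(\bar y)+\Phi'(\bar y)w+\mathcal B(w,w),$$
and $\mathcal B(w,w)=\mathcal O(\lambda\beta'^2)=\mathcal O(\lambda^{-7}\beta)$ by (3.16). Since $\bar y$ is real, we can take the real part of (3.18). We obtain the required equation with the control $\bar v+\operatorname{Re}v'$.

**Step 3: removal of the last component.** This control is the real part of a sum of a bounded number of terms $Ae^{i\lambda\zeta\cdot x}$. Each $A$ is compactly supported and slow of size $\delta$. The vectors $\zeta$ lie in a fixed finite set, and $\zeta_N\ne0$ by (3.9). For each term, set
$$\pi=e^{i\lambda\zeta\cdot x}\sum_{j=0}^{J-1}\frac{(-\partial_N)^jA_N}{(i\lambda\zeta_N)^{j+1}}.$$
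Then $\nabla\pi=\mathcal O(\delta)$, and $A_Ne^{i\lambda\zeta\cdot x}-\partial_N\pi=\mathcal O(\lambda^{-J/10})$. Subtracting $\operatorname{Re}\nabla\pi$ from the control changes $Rv$ only by a gradient. For $J$ large, what remains of the last components is $\mathcal O(\lambda^{-7}\beta)$, and we move it into $F$. ∎

### 3.5. A Lebeau–Robbiano strategy

Define $q>0$ by $\lambda^{-q}=\lambda^{-2}\beta$. By (3.11), $q$ does not depend on $\lambda$. The following result is one step of the iteration.

**Proposition 3.7.** *There exist $C,\lambda_*>1$ with the following property. Let $\lambda\ge\lambda_*$ and $\|y_0\|_{\mathcal V^n}\le\lambda^{-q}$. There are a time $T_\lambda\le C/\log\lambda$ and a control $v$, with vanishing last components, such that (1.3) has a solution in $X_{T_\lambda}$ and*
$$\|v\|_{L^\infty}+\|y\|_{X_{T_\lambda}}\le\lambda^{-1},\qquad\|y(T_\lambda)\|_{\mathcal V^n}\le\lambda^{-q-1}.$$

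*Proof.* **Step 1: a fictitious control for the low frequencies.** Set $\Lambda=(c_1\log\lambda)^2$, where $c_1>0$ is chosen below, and $\tau=1/\Lambda$. Let $\mathcal Z$ be the space of real solutions of $-\varphi'+\mathbb L^*\varphi=0$ on $[0,\tau]$ with $\Pi_\Lambda\varphi=\varphi$. Since $\Lambda\tau=1$, the norms $\|\varphi(t)\|_{\mathcal H^n}$, $0\le t\le\tau$, are uniformly equivalent on $\mathcal Z$. By elliptic regularity, each derivative of $\varphi$ is bounded by a power of $\Lambda$ times $\|\varphi(0)\|_{\mathcal H^n}$.

Let $\rho(t,x)=\rho_1(t/\tau)\rho_2(x)$, where $\rho_1\in C_c^\infty(1/4,3/4)$ and $\rho_2\in C_c^\infty(\omega)$ are nonnegative and nonzero. We apply Proposition 3.2 to each $\varphi^{(i)}(t)$. For $c_1$ small enough,
$$\|\varphi(0)\|_{\mathcal H^n}^2\le Ce^{C\sqrt\Lambda}\iint\rho\,|\Delta^\kappa\varphi|^2\le\lambda^{1/2}\iint\rho\,|\Delta^\kappa\varphi|^2\qquad\forall\varphi\in\mathcal Z.$$
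Hence there is $\hat\varphi\in\mathcal Z$, with $\|\hat\varphi(0)\|_{\mathcal H^n}\le C\lambda^{1/2-q}$, such that $\iint\rho\,\Delta^\kappa\hat\varphi\cdot\Delta^\kappa\varphi=-\langle y_0,\varphi(0)\rangle$ for all $\varphi\in\mathcal Z$. The function $f=\rho\,\Delta^\kappa\hat\varphi$ satisfies
$$\langle y_0,\varphi(0)\rangle+\iint\Delta^\kappa f\cdot\varphi=0\quad\forall\varphi\in\mathcal Z,\qquad|\partial^\alpha f|\le C_\alpha\lambda^{-1}\beta\quad\forall\alpha.\tag{3.19}$$
The functions $\theta_\nu=C_{\nu,\lambda}f$ of Proposition 3.4 satisfy the same bounds.

**Step 2: concentration on a grid.** Let $h=\lambda^{-1/2}$. Choose distinct points $x_\nu\in[0,1)^N$, and set $\mathcal X_\nu=h(x_\nu+\mathbb Z^N)\cap\operatorname{supp}\rho_2$. Let $K=2b+10$. Fix $\chi_1\in C_c^\infty(B_1)$ with integral $1$, whose moments of orders $1,\dots,K-1$ vanish. For $x_0\in\mathcal X_\nu$, set
$$\theta_{\nu,x_0}(t,x)=(h/r)^N\,\theta_\nu(t,x_0)\,\chi_1\big((x-x_0)/r\big).$$
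Since $(h/r)^N\le\lambda$, these functions are slow of size $\beta$, uniformly in $x_0$ and $y_0$. The balls of radius $\lambda^{-3/4}$ centred at the points of $\bigcup_\nu\mathcal X_\nu$ are disjoint and contained in $\omega$.

We apply Proposition 3.6 in each of these balls and add the results. We obtain a divergence-free $\tilde y=\mathcal O(\delta)$, a control $v=\mathcal O(\delta)$ with vanishing last components, and $F=\mathcal O(\lambda^{-7}\beta)$. They are compactly supported in $(0,\tau)\times\omega$, and
$$\Phi(\tilde y)\equiv Rv-F_*+F,\qquad F_*=\operatorname{Re}\sum_\nu\sum_{x_0\in\mathcal X_\nu}\mathcal S_\nu(i\lambda\hat P_\nu,\partial)\theta_{\nu,x_0}=\mathcal O(\lambda^b\beta).\tag{3.20}$$

Let $\varphi\in\mathcal Z$ with $\|\varphi(0)\|_{\mathcal H^n}=1$, and set $\varphi_\nu=\mathcal S_\nu(i\lambda\hat P_\nu,-\partial)\cdot\varphi$. Then $|\partial^\alpha\varphi_\nu|\le C_\alpha\lambda^{b+1}$ for every $\alpha$. Taylor's formula and then the Poisson summation formula give, at each time,
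$$\sum_{x_0\in\mathcal X_\nu}\int\theta_{\nu,x_0}\varphi_\nu\,dx=h^N\sum_{x_0\in\mathcal X_\nu}(\theta_\nu\varphi_\nu)(t,x_0)+O(r^K\lambda^b\beta)=\int\theta_\nu\varphi_\nu\,dx+O(h^K\lambda^b\beta).$$
We have $h^K\lambda^b=\lambda^{-5}$, and gradients are orthogonal to $\varphi$. So (3.10) and (3.19) yield
$$\Big|\langle y_0,\varphi(0)\rangle+\iint F_*\cdot\varphi\Big|\le C\lambda^{-5}\beta.\tag{3.21}$$

**Step 3: the nonlinear solution.** Extend $\tilde y,v,F_*,F$ by zero to $(0,1)\times\Omega$. We have $\|\tilde y\|_{X_1}\le C\lambda^2\delta$. By (3.20), $y=\tilde y+z$ solves (1.3) if and only if
$$z'+\mathbb Lz+\mathbb P\big(\mathcal B(\tilde y,z)+\mathcal B(z,\tilde y+z)\big)=\mathbb P(F_*-F),\qquad z(0)=y_0.$$
By Lemma 3.1, this problem has a solution with $\|z\|_{X_1}\le C\lambda^b\beta$. This gives the required bounds on $\|v\|_{L^\infty}$ and $\|y\|_{X_1}$.

Let $z_*$ solve $z_*'+\mathbb Lz_*=\mathbb PF_*$, $z_*(0)=y_0$. By Lemma 3.1 and (3.11),
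$$\|z-z_*\|_{X_1}\le C(\lambda^2\delta+\lambda^b\beta)\lambda^b\beta+C\lambda^{-7}\beta\le C\lambda^{-5}\beta.$$
The left-hand side of (3.21) equals $|\langle z_*(\tau),\varphi(\tau)\rangle|$. Hence $\|\Pi_\Lambda z_*(\tau)\|_{\mathcal V^n}\le C\sqrt\Lambda\,\lambda^{-5}\beta$.

After time $\tau$, $\tilde y$ vanishes and $z_*$ evolves freely. Choose
$$T_\lambda=\tau+\frac{(b+5)\log\lambda}{c_0\Lambda}\le\frac C{\log\lambda},$$
which is less than $1$ for large $\lambda$. By the dissipation estimate of Lemma 3.1,
$$\|(I-\Pi_\Lambda)z_*(T_\lambda)\|_{\mathcal V^n}\le C\lambda^{-b-5}\lambda^b\beta.$$
Altogether, for $\lambda$ large,
$$\|y(T_\lambda)\|_{\mathcal V^n}\le C\sqrt\Lambda\,\lambda^{-5}\beta\le\lambda^{-3}\beta=\lambda^{-q-1}.\qquad∎$$

We can now finish the proof of the main result.

*Proof of Theorem 1.2.* Necessity is Proposition 2.2. Assume (1.5), let $T\in(0,1]$, and let $0<\|y_0\|_{\mathcal V^n}\le e^{-C_1/T}$. Set
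$$\lambda_0=\|y_0\|_{\mathcal V^n}^{-1/q},\qquad\lambda_{j+1}=\lambda_j^{1+1/q},$$
so that $\lambda_{j+1}^{-q}=\lambda_j^{-q-1}$. If $C_1$ is large enough, then $\lambda_0\ge\lambda_*$ and
$$T_\infty:=\sum_{j\ge0}T_{\lambda_j}\le\frac{C(q+1)}{\log\lambda_0}\le\frac{Cq(q+1)}{C_1}\,T\le T.$$

We apply Proposition 3.7 with $\lambda=\lambda_0,\lambda_1,\dots$ on consecutive time intervals. On the $j$-th interval, the norm of the solution is at most $\lambda_j^{-1}$, and these bounds are summable. So the solutions combine into an element of $X_{T_\infty}$ with $y(T_\infty)=0$. We extend $y$ and $v$ by zero up to time $T$. The control has vanishing last components, and
$$\|v\|_{L^\infty}\le\lambda_0^{-1}=\|y_0\|_{\mathcal V^n}^{1/q}.$$
This proves (1.6) with $\vartheta=1/q$. Since a solution that has reached zero can be kept there, the property of Definition 1.1 follows for every $T>0$. ∎

## References

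[ABDG09] F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos. A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems. *J. Evol. Equ.* 9 (2009).

[AS05] A. Agrachev, A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *J. Math. Fluid Mech.* 7 (2005).

[BCFW05] R. Britto, F. Cachazo, B. Feng, E. Witten. Direct proof of the tree-level scattering amplitude recursion relation in Yang–Mills theory. *Phys. Rev. Lett.* 94 (2005).

[BM20] K. Beauchard, F. Marbach. Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. *J. Math. Pures Appl.* 136 (2020).

[CFS25] F. W. Chaves-Silva, M. G. Ferreira-Silva, D. A. Souza. Optimal cost for the null controllability of the Stokes system with controls having $n-1$ components and applications. arXiv:2512.04721.

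[CG13] N. Carreño, S. Guerrero. Local null controllability of the $N$-dimensional Navier–Stokes system with $N-1$ scalar controls in an arbitrary control domain. *J. Math. Fluid Mech.* 15 (2013).

[CG17] J.-M. Coron, J.-P. Guilleron. Control of three heat equations coupled with two cubic nonlinearities. *SIAM J. Control Optim.* 55 (2017).

[CGR10] J.-M. Coron, S. Guerrero, L. Rosier. Null controllability of a parabolic system with a cubic coupling term. *SIAM J. Control Optim.* 48 (2010).

[CL14] J.-M. Coron, P. Lissy. Local null controllability of the three-dimensional Navier–Stokes system with a distributed control having two vanishing components. *Invent. Math.* 198 (2014).

[CL26] X. Chen, K. Le Balc'h. Observability from measurable sets for strongly coupled parabolic systems. arXiv:2610.31876.

[Cor07] J.-M. Coron. *Control and Nonlinearity.* American Mathematical Society, 2007.

[CSL16] F. W. Chaves-Silva, G. Lebeau. Spectral inequality and optimal cost of controllability for the Stokes system. *ESAIM Control Optim. Calc. Var.* 22 (2016).

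[DS13] C. De Lellis, L. Székelyhidi Jr. Dissipative continuous Euler flows. *Invent. Math.* 193 (2013).

[GNS26] Global controllability of the Navier–Stokes equations with no-slip walls. Preprint, arXiv:2612.21185.

[Gue07] S. Guerrero. Controllability of systems of Stokes equations with one control force: existence of insensitizing controls. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24 (2007).

[LdT25] K. Le Balc'h, L. de Teresa. The Kalman rank condition and the optimal cost for the null-controllability of coupled Stokes systems. arXiv:2502.03690.

[Liu97] W. Liu. An approximation algorithm for nonholonomic systems. *SIAM J. Control Optim.* 35 (1997).

[LR95] G. Lebeau, L. Robbiano. Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20 (1995).

[LZ19] P. Lissy, E. Zuazua. Internal observability for coupled systems of linear partial differential equations. *SIAM J. Control Optim.* 57 (2019).

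[RJME09] A. Rahmani, M. Ji, M. Mesbahi, M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.* 48 (2009).

[SGP03] I. Stewart, M. Golubitsky, M. Pivato. Symmetry groupoids and patterns of synchrony in coupled cell networks. *SIAM J. Appl. Dyn. Syst.* 2 (2003).

[Sus87] H. J. Sussmann. A general theorem on local controllability. *SIAM J. Control Optim.* 25 (1987).

[SZ84] P. D. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52 (1984).

[TTW23] T. Takahashi, L. de Teresa, Y. Wu-Zhang. Controllability results for cascade systems of $m$ coupled $N$-dimensional Stokes and Navier–Stokes systems by $N-1$ scalar controls. *ESAIM Control Optim. Calc. Var.* 29 (2023).

[TTW24] T. Takahashi, L. de Teresa, Y. Wu-Zhang. A Kalman condition for the controllability of a coupled system of Stokes equations. *J. Evol. Equ.* 24 (2024).
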